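\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{informaltheorem}{Theorem (Informal)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bp}{\operatorname{bp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Reciprocity to Welfare: Local No-Regret Learning Attains the Best Stable Welfare in Every Two-Sided Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulated decentralized matching markets can achieve higher welfare than Gale--Shapley while leaving few blocking pairs. Fan et al.\ (2026) observed this for agents who learn who is likely to accept them, and asked what links such local learning to market-level outcomes. We prove such a link for a modified mechanism. Both sides propose, every reply is one bit, and agents add an ordinal gain to the chance of acceptance instead of multiplying the two. In every market and for every sequence of proposals, the agents' average regret bounds both the instability of the final matching and its welfare shortfall against every stable or nearly stable matching. No model of acceptance is assumed. With $n$ agents and at most $K$ candidates each, $O(K\log K/\varepsilon^6)$ learning periods give $O(\varepsilon nK)$ blocking pairs and a welfare shortfall of $O(\varepsilon n)$. This time does not depend on $n$, and its dependence on $K$ is optimal up to a factor $\log^2K$. If the welfare-maximizing stable matching is unique, the agents reach it exactly, in time polynomial in $n$ and the inverse welfare gap. In some markets the outcome exceeds the welfare of all stable matchings by an arbitrarily large factor.
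\end{abstract}

\section{Introduction}

A two-sided market can have many stable matchings, and their welfare can differ widely. Deferred acceptance \citep{gale} returns the one preferred by the proposing side, which may deliver an arbitrarily small fraction of the best stable welfare \citep{filos}. The best stable matching can be computed in polynomial time, but the classical methods are centralized: they solve a flow problem or a linear program built from everyone's preferences \citep{irving,vandevate}. Even that matching can be poor, because one blocking pair is enough to rule out a much better allocation.

Simulations suggest that decentralized search can do well on welfare. \citet{axtell} found that local search and rematching give higher average welfare than deferred acceptance, at some cost in stability. \citet{fan} separate the valuation of a candidate from the problem of learning whether that candidate will accept. Their agents reach a mean mutual welfare of $56.01$, against $54.87$ for Gale--Shapley, with about $16$ blocking pairs out of $2500$. Their theory bounds the regret of a single proposer under an approximately logistic acceptance law. They note that this bound implies neither stability nor high welfare, and they leave open the conditions under which local learning controls the market outcome.

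We answer this question by changing what the agents learn. Some change is necessary: under the original protocol, no proposal rule is guaranteed to approach even the Gale--Shapley welfare (Proposition~\ref{prop:original}). In our mechanism an agent's current target also serves as its acceptance standard. A proposal earns one point if it is accepted, one point for each of the proposer's own suitors whom the target outranks, and a small utility term. The two ordinal terms enforce stability and are neutral among stable matchings. The utility term then selects for welfare.

The paper makes three contributions.
\begin{itemize}
\item \textbf{A bound from local regret to market welfare.} For arbitrary strict preferences and arbitrary play, small average regret implies few blocking pairs and welfare close to or above that of every nearly stable matching. Agents may use different learning algorithms.
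\item \textbf{Decentralized selection of the best stable matching.} Independent learners who observe only their own suitors and one-bit replies reach the welfare-maximizing stable matching in polynomial time. To our knowledge, earlier decentralized dynamics with polynomial guarantees reach a one-side-optimal or unspecified stable or almost stable matching.
\item \textbf{Nearly optimal search time.} At any fixed accuracy, $O(K\log K)$ periods suffice in a market of any size. Every protocol with the same welfare guarantee needs $\Omega(K/\log K)$ periods.
\end{itemize}
Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:theory} contains the formal statements and proofs.

\section{Decentralized Matching System}

\subsection{A Market with Private Valuations and One-Bit Replies}

There are $n$ agents in total, divided into men and women. The set $E$ consists of the mutually acceptable man--woman pairs. Agent $i$ knows its set $C(i)$ of neighbors in $E$, where $1\le|C(i)|\le K$. It privately knows distinct utilities $U_i(j)\in[0,1]$ for $j\in C(i)$. These induce a strict order $\succ_i$, in which being single, written $\varnothing$, comes last. Welfare is the total matched-pair welfare of \citet{fan}:
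\[
v_{ij}=\frac{U_i(j)+U_j(i)}2,\qquad W(\mu)=\sum_{e\in\mu}v_e,\qquad W^\star=\max_{\mu\text{ stable}}W(\mu).
\]
A pair in $E$ \emph{blocks} a matching $\mu$ if both members prefer each other to their partners in $\mu$. Let $\bp(\mu)$ be the number of blocking pairs, and let $\kappa(\mu)$ be the size of a smallest set of agents that meets every blocking pair. Thus $\kappa(\mu)\le\bp(\mu)$, and $\mu$ is stable exactly when $\kappa(\mu)=0$.

Fix $\eta\in(0,1]$. In each period $t=1,\dots,T$, every agent $i$ chooses a \emph{target} $a_{i,t}\in C(i)\cup\{\varnothing\}$ and proposes to it; the choice $\varnothing$ means making no proposal. A receiver $j$ normally accepts anyone at least as good as its own target, so that its reply to $i$ is
\[
P_{ij,t}=\one\{i\succeq_j a_{j,t}\}.
\]
With probability $\eta/(2+\eta)$ it instead draws a uniform threshold in $[0,1]$ and accepts if $U_j(i)$ exceeds it. The proposer sees only the resulting bit $Y_{ij,t}$. Acceptances are not binding, and marriages are formed after period $T$.

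\subsection{Whom Should I Approach? An Additive Reciprocity Index}

The \emph{ordinal gain} of candidate $j$ is the number of $i$'s current suitors whom $j$ outranks:
\[
N_{ij,t}=\#\{k: a_{k,t}=i,\ j\succ_i k\}.
\]
Agent $i$ evaluates a proposal to $j$ by the index
\begin{equation}\label{eq:index}
\boxed{\,I_{ij,t}=N_{ij,t}+\Bigl(1+\frac\eta2\Bigr)Y_{ij,t}+\frac\eta2\,U_i(j)-\eta\,},
\end{equation}
which uses only what $i$ observes. Averaging over the randomness of the reply gives the \emph{score}
\begin{equation}\label{eq:score}
S_{i,t}(j)=N_{ij,t}+P_{ij,t}-\eta(1-v_{ij}),\qquad S_{i,t}(\varnothing)=0.
\end{equation}
The score is defined for every $j\in C(i)$ and depends only on the targets of the opposite side.

\subsection{Have I Searched Well? Local Regret}

Search has a quadratic cost: proposing in a fraction $\tau$ of the periods costs $\tau^2/2$ per period. Let $d_i$ be the fraction of periods in which $i$ proposes, and let $\bar S_i(j)=T^{-1}\sum_tS_{i,t}(j)$. The regret of $i$ compares its net score with that of the best fixed candidate and search intensity:
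\begin{equation}\label{eq:regret}
R_i=\max_{j\in C(i),\,\tau\in[0,1]}\Bigl[\tau\bar S_i(j)-\frac{\tau^2}2\Bigr]-\Bigl[\frac1T\sum_{t=1}^TS_{i,t}(a_{i,t})-\frac{d_i^2}2\Bigr],
\qquad r=\frac1n\sum_iR_i.
\end{equation}
An agent can make its regret small with any no-regret algorithm for adversarial bandits, whatever the others do (Proposition~\ref{prop:learner}). In particular, the movement of the receivers' standards causes no misspecification term.

\subsection{Whom Do I Marry? The Commitment Protocol}\label{sec:commit}

Commitment uses the proposal history of one side. We describe it for the men; all results also hold with the sides exchanged. For $e=(m,w)$, let $x_e$ be the fraction of periods in which $m$ proposed to $w$, and put
\[
\alpha_e=\sum_{w'\succ_m w}x_{mw'},\qquad \beta_e=\sum_{m'\succ_w m}x_{m'w},\qquad J_e=(\alpha_e,\alpha_e+x_e).
\]
The intervals $J_e$ lay out a man's past proposals on $(0,1)$ from best to worst. We use two commitment rules, each driven by one public random number $u$.

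\paragraph{Pointing rule.} Draw $u$ uniformly from $(0,1)$. Man $m$ points along $e$ if $u\in J_e$, and woman $w$ points along $e$ if $1-u\in(\beta_e,\beta_e+x_e)$. Agents who point at each other marry. This is the rounding of \citet{teo}, applied to a vector that need not be a fractional matching.

\paragraph{Window rule.} Fix $\delta\in(0,1]$ and draw $u$ uniformly from $(0,1+\delta)$. Each man samples names from the part $(u-\delta,u)$ of his history, and a local lottery turns these names into a matching. The lottery is specified in Appendix~\ref{app:formal}. It uses $\operatorname{poly}(1/\delta)$ further periods of short messages.

\begin{informaltheorem}[Local regret controls market welfare]
Let $\varepsilon\in(0,1]$, $\eta=\varepsilon^2$ and $\delta=\varepsilon$. In every market, after any sequence of targets with $r\le\varepsilon^3$, the window rule returns a matching $\mu$ with
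\begin{equation}\label{eq:main}
\E\,\bp(\mu)\le15\,\varepsilon nK,
\qquad
\E\,W(\mu)\ge\max_{\nu}\Bigl\{W(\nu)-\frac{2\kappa(\nu)}{\varepsilon^2}\Bigr\}-7\varepsilon n.
\end{equation}
The maximum runs over all matchings $\nu$, so it is at least $W^\star$. An explicit local learner achieves \eqref{eq:main} with $T=O(K\log(K+1)/\varepsilon^6)$. With a smaller $\eta$, the same learner finds the best stable matching exactly whenever it is unique, in time polynomial in $n$ and the inverse welfare gap.
\end{informaltheorem}

Theorems~\ref{thm:window}--\ref{thm:exact} and Corollary~\ref{cor:time} give the formal statements.

\section{Market-Level Consequences}

\subsection{Exceeding Every Stable Matching}

The benchmark in \eqref{eq:main} can be far above $W^\star$. Consider the path $m_0,w_1,m_1,\dots,w_k,m_k$. Let $w_i$ prefer $m_{i-1}$ to $m_i$. Let $U_{m_i}(w_i)=1$ for $i\ge1$, and let all other utilities be at most a small number $\theta$. The agents $m_0$ and $w_1$ are each other's first choice. By induction, the only stable matching is $\{(m_{i-1},w_i)\}_{i\le k}$, so $W^\star\le\theta k$.

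The matching $\nu=\{(m_i,w_i)\}_{i\le k}$ has welfare at least $k/2$, and only $(m_0,w_1)$ blocks it. By \eqref{eq:main}, the learners obtain expected welfare at least $(1/2-O(\varepsilon))k$ for large $k$, with $O(\varepsilon k)$ expected blocking pairs. The gain over the best stable matching is unbounded as $\theta\to0$. The effect seen in the simulations of \citet{axtell} and \citet{fan} therefore provably occurs under our mechanism.

\subsection{Interpreting the Index}

Take a married agent in a stable matching, with all agents targeting their partners. If it aims higher, it is rejected, but its new target outranks its one suitor. If it aims lower and is accepted, it earns the point for acceptance and no ordinal gain. In both cases the ordinal part of its score stays at one. It can earn two only by finding a blocking partner. Agents are thus rewarded for exposing instability and lose no ordinal score by trying their partners in other stable matchings. A small utility term is then enough to make an inferior stable matching a source of regret.

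The analysis rests on a conservation law. Every proposal creates exactly one ordinal point. It goes to the proposer if the proposal meets the receiver's standard, and to the receiver otherwise. Total regret therefore depends only on how often each proposal was made, and not on the order or timing of the proposals.

\section{Discussion}

Local reciprocity learning can secure the welfare of the best stable matching in every market, without any agent reporting a ranking or a utility value. The guarantee comes from the index and the acceptance standard. Better predictions of acceptance cannot supply it under the original rematching protocol. The parameter $\eta$ also has an economic meaning: the market competes with every matching after charging $2/\eta$ units of welfare for each agent whose objections that matching ignores. Appendix~\ref{app:limits} lists limitations and open questions.

\appendix

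\section{Related Work}\label{app:related}

\subsection{Decentralized Dynamics and Learning}

Randomly resolving blocking pairs eventually gives a stable matching \citep{rvv}. This can take exponential time, and under mild conditions it can end at any stable matching \citep{ackermann,rudov}. Decentralized learning rules reach some stable matching \citep{liu,etesami} or the proposer-optimal one \citep{shah,chen}. Of these, \citet{etesami} is closest in approach. It formulates stability as a game, proves global convergence of exponential weights in hierarchical markets, and studies richer feedback for general markets.

On the welfare side, \citet{hosseini} learn the utilitarian-optimal stable matching with a central platform, and \citet{cen} use costs and transfers. The dynamics of \citet{pradelski} select welfare-maximizing pure equilibria of general games in the limit of vanishing noise, without a polynomial time bound. Much of the bandit literature also learns the agents' own utilities. Like \citet{fan}, we take these as known and study learning about the other side.

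\subsection{Distributed Almost Stable Matching}

\citet{floreen} and \citet{ostrovsky} compute matchings with few blocking pairs in few rounds. \citet{chang} obtain $\varepsilon|E|$ expected blocking pairs on any graph, using a few shared random bits and a number of rounds that depends only on $\varepsilon$. In their model, a round allows a message on every edge. These algorithms are ordinal variants of deferred acceptance and do not compete with $W^\star$. Among exactly stable algorithms, randomized ordinal ones lose a factor of two against $W^\star$ in the worst case \citep{filos}.

\subsection{Sources of the Techniques}

The linear description of stable matchings is due to \citet{vandevate} and \citet{rothblum}. Identity~\eqref{eq:sym} below underlies the self-duality found by \citet{rrv}, and quantile rounding is due to \citet{teo}. Regret is known to bound the duality gap in zero-sum games \citep{freund}, including pairwise zero-sum games \citep{cai}. Selecting among solutions by a small perturbation is classical \citep{mangasarian}. Our learner adapts \citet{auer} and \citet{neu}. Our lottery uses Euler splitting \citep{gabow}, cut into short pieces as in distributed rounding \citep{fischer}. \citet{gnor} used set disjointness for lower bounds on stable marriage.

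\section{Theoretical Analysis of Local Regret and Market Welfare}\label{app:theory}

\subsection{Overview of Theoretical Results}

\begin{enumerate}
\item[\textbf{R1.}] \textbf{Welfare and blocking pairs.} Under the window rule, average regret bounds the welfare shortfall per agent and the ratio $\bp(\mu)/(nK)$, with absolute constants.
\item[\textbf{R2.}] \textbf{Exact stability.} Under the pointing rule, it bounds $\kappa(\mu)$, and hence the probability that any blocking pair exists.
\item[\textbf{R3.}] \textbf{Exact selection.} If the best stable matching is unique, small regret forces the agents to play it in almost every period.
\item[\textbf{R4.}] \textbf{Attainable regret.} A local learner achieves $\E r=O(\sqrt{K\log(K+1)/T})$.
\item[\textbf{R5.}] \textbf{Lower bound.} Every protocol needs $\Omega(K/\log K)$ periods to approach $W^\star$.
\item[\textbf{R6.}] \textbf{The original protocol.} It admits no such welfare guarantee, even with zero regret.
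\end{enumerate}

\subsection{Formal Results}\label{app:formal}

In Theorems~\ref{thm:window}--\ref{thm:exact}, the market, the parameter $\eta\in(0,1]$ and the sequence of targets are arbitrary. Expectations refer only to the commitment step. Lemma~\ref{lem:gap} shows that $r\ge0$ always holds.

\paragraph{The local lottery.} Let $k$ be the least power of two with $k\ge16/\delta^2$. Put $\theta=\delta/(4\log_2k)$ and $s=\lceil\theta^{-1}\ln(2/\theta)\rceil$. Each man draws $k$ independent uniform points from $(u-\delta,u)$. For each point that lies in one of his intervals $J_e$, he sends a \emph{ticket} along $e$. A woman who receives more than $k$ tickets keeps $k$ of them, chosen uniformly. The following step is then performed $\log_2k$ times.
\begin{enumerate}
\item Each agent groups its incident tickets into pairs, leaving at most one unpaired. The pairings link the tickets into paths and cycles. The cycles are even, because links at men and at women alternate.
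\item Each ticket is deleted independently with probability $\theta$. Every remaining connected piece with more than $2s$ tickets is then deleted.
\item Each remaining piece keeps one of its two alternating classes, chosen by a fair coin. For a piece with one ticket, one class is empty.
\end{enumerate}
At most one ticket of each pair survives a step, so the bound on the number of tickets at an agent is halved. The final tickets form the matching $\mu$. Communication takes place only along tickets and over distance $O(s)$ in each step.

\begin{theorem}[R1: Welfare and blocking pairs]\label{thm:window}
Let $\delta\in(0,1]$ and $\omega=\delta+(r+\eta)/\delta$. For every matching $\nu$, the window rule satisfies
\[
\E\,W(\mu)\ge W(\nu)-\frac{2\kappa(\nu)}\eta-n\Bigl(\frac r\eta+2\omega\Bigr).
\]
There are also numbers $\varepsilon_i\ge0$ with $\sum_i\varepsilon_i\le5\omega n$ such that each pair $(m,w)\in E$ blocks $\mu$ with probability at most $\varepsilon_m+\varepsilon_w$. In particular, $\E\,\bp(\mu)\le5\omega nK$.
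\end{theorem}

\begin{theorem}[R2: Exact stability]\label{thm:point}
Let $\Xi=nK(\eta+3\sqrt r)$. For every matching $\nu$, the pointing rule satisfies
\[
\Prob(\mu\text{ is unstable})\le\E\,\kappa(\mu)\le\Xi,
\qquad
\E\,W(\mu)\ge W(\nu)-\frac{2\kappa(\nu)+nr}\eta-\Xi.
\]
\end{theorem}

\begin{theorem}[R3: Exact selection]\label{thm:exact}
Let $\mu^\star$ be stable, and suppose that every other stable matching has welfare at most $W(\mu^\star)-\Delta$, where $\Delta\in(0,1]$. Then each agent $i$ has $a_{i,t}=\mu^\star(i)$ in all but a fraction at most
\[
\Theta=\frac{2n\Xi+nr/\eta}{\Delta}
\]
of the periods.
\end{theorem}

\paragraph{A local learner.} Fix an agent $i$ and omit it from the subscripts. Let $c=1+\eta/2$ and $\lambda=\frac12\sqrt{\ln(K+1)/(KT)}$. The agent draws $a_t$ from the distribution
\[
\pi_t(j)\propto\exp\Bigl(-\lambda\sum_{t'<t}\widehat L_{t'}(j)\Bigr),\qquad j\in C(i)\cup\{\varnothing\}.
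\]
Let $\tau_t=1-\pi_t(\varnothing)$, let $k_t$ be the number of proposals that the agent receives, and let $Y_t$ be the reply to its own proposal. It sets $\widehat L_t(\varnothing)=k_t+1$ and, for $j\in C(i)$,
\[
\widehat L_t(j)=F_t(j)+c\,Z_t(j),\qquad
F_t(j)=k_t-N_{ij,t}+\frac\eta2\bigl(1-U_i(j)\bigr)+\tau_t,\qquad
Z_t(j)=\frac{\one\{a_t=j,\,Y_t=0\}}{\pi_t(j)+\lambda}.
\]

\begin{proposition}[R4: Attainable regret]\label{prop:learner}
\emph{(a)} Suppose that agent $i$ runs any bandit algorithm with mean reward $S_{i,t}(j)-\tau_t$ for $j\in C(i)$ and $0$ for $\varnothing$, where $\tau_t$ is its current probability of proposing. Let $\mathrm{Reg}_i$ be its cumulative regret for these rewards against the best arm in hindsight. Then $\E R_i\le\E\,\mathrm{Reg}_i/T+1/(2\sqrt T)$.

\emph{(b)} If all agents run the learner above with independent randomness, then $\E r\le11\sqrt{K\ln(K+1)/T}$.
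\end{proposition}

\begin{corollary}[End-to-end guarantees]\label{cor:time}
Suppose that all agents run this learner, and let $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\eta=\varepsilon^2$, $\delta=\varepsilon$ and $T\ge121K\ln(K+1)/\varepsilon^6$, then the window rule satisfies \eqref{eq:main}.
\item[(b)] If $\eta=\varepsilon/(5nK)$ and $T\ge121K\ln(K+1)/\eta^4$, then the pointing rule returns a stable matching with probability at least $1-\varepsilon$, and $\E\,W(\mu)\ge W^\star-\varepsilon$.
\item[(c)] In the setting of Theorem~\ref{thm:exact}, let $\eta=\varepsilon\Delta/(9n^3K)$ and $T\ge121K\ln(K+1)/\eta^4$. Then the whole target profile equals $\mu^\star$ in an expected fraction at least $1-\varepsilon$ of the periods. With probability at least $1-\varepsilon$, the most frequent target of every agent $i$ is $\mu^\star(i)$. No shared randomness is used.
\end{enumerate}
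\end{corollary}

\paragraph{Limits of other protocols.} In a \emph{general protocol}, each agent initially knows $E$ and its own utilities, and shared randomness is allowed. In each period, each agent may send an $O(\log n)$-bit message to one candidate and receive an $O(\log n)$-bit reply. After $T$ periods, each agent knows its partner in a matching $\mu$. For fixed $\varepsilon$, the mechanism of Corollary~\ref{cor:time}(a), including its lottery, is such a protocol.

\begin{theorem}[R5: Lower bound on search time]\label{thm:lower}
For every sufficiently large $K$ there is a graph $E$ with maximum degree $K$ and $n=4(K-1)$ agents with the following property. Any general protocol that achieves $\E\,W(\mu)\ge W^\star-n/100$ for all utility profiles on $E$ has $T=\Omega(K/\log K)$.
\end{theorem}

In the protocol of \citet{fan}, everyone starts single. A period contains as many activations as there are active agents, each choosing an active agent uniformly. That agent proposes in turn to candidates who improve on its current partner, or on its reservation utility, by more than $\epsilon_U$. It stops when one accepts, none remain, or $L$ proposals have been made. Receivers accept any improvement. At the end of period $t$, each pair becomes permanent with probability $\rho_t$.

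\begin{proposition}[R6: The original protocol]\label{prop:original}
Run that protocol with reservation utility $0.25$, $\epsilon_U=0.01$, $L\ge2$ and full exposure. There is a four-agent market in which men-proposing deferred acceptance has welfare $1.3$, while the protocol ends with welfare $0.7$ with probability at least $1/16$. This holds for every horizon, every schedule $(\rho_t)$ and every rule for ordering proposals, including the zero-regret oracle.
\end{proposition}

\subsection{Proofs}

\paragraph{Notation.} Let $p_m=\sum_{e\ni m}x_e=d_m\le1$ and $q_w=\sum_{e\ni w}x_e$. The load $q_w$ may exceed one. Write $W(x)=\sum_ev_ex_e$, and define the matrix $A$ by $(Ax)_e=\alpha_e+\beta_e+x_e$. Of two distinct pairs that share an agent, exactly one is preferred by that agent. Hence, for all vectors $x$ and $y$,
\begin{equation}\label{eq:sym}
\ip{y}{Ax}+\ip{x}{Ay}=\sum_i\Bigl(\sum_{e\ni i}x_e\Bigr)\Bigl(\sum_{e\ni i}y_e\Bigr).
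\end{equation}
For $e=(m,w)$, put
\begin{gather*}
b_e=1-\eta(1-v_e),\qquad h_e=1-(Ax)_e,\qquad g_e=b_e-(Ax)_e,\\
\gamma_w=\max\Bigl\{-q_w,\ \max_{e\ni w}g_e\Bigr\},\qquad D_e=\gamma_w-g_e\ge0.
\end{gather*}
We will use three elementary facts:
\begin{equation}\label{eq:facts}
0\le h_e-g_e\le\eta,\qquad -\eta\le\gamma_w\le1,\qquad J_e+h_e=(1-\beta_e-x_e,\ 1-\beta_e).
\end{equation}
For the lower bound on $\gamma_w$, note that the pair $e$ of $w$ with her first choice has $\beta_e=0$ and $\alpha_e+x_e\le1$. Finally, let
\[
H(s)=\max_{\tau\in[0,1]}\Bigl(\tau s-\frac{\tau^2}2\Bigr),\qquad
G=\sum_wH(q_w+\gamma_w)+\frac12\sum_mp_m^2-\ip bx.
\]
Here $H(s)=0$ for $s\le0$, and $H(s)=\frac12s^2-\frac12(s-1)_+^2$ for $s\ge0$. We ignore endpoints of intervals throughout.

\begin{lemma}[Regret and proposal frequencies]\label{lem:gap}
For every sequence of targets,
\[
0\le\frac12\sum_w\gamma_w^2+\sum_e\int_{J_e}\min(D_e,\sigma)\,d\sigma\le G\le nr.
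\]
\end{lemma}

\begin{proof}
By \eqref{eq:sym}, $\frac12\sum_mp_m^2+\frac12\sum_wq_w^2=\ip x{Ax}$. Since $q_w+\gamma_w\ge0$, expanding $H$ gives
\begin{equation}\label{eq:G}
G=\frac12\sum_w\gamma_w^2+\sum_ex_eD_e-\frac12\sum_w(q_w+\gamma_w-1)_+^2.
\end{equation}
The intervals $(\beta_e,\beta_e+x_e)$ with $e\ni w$ partition $(0,q_w)$, and $\gamma_w\le1$. Therefore
\[
\frac12(q_w+\gamma_w-1)_+^2=\int_0^{q_w}(s+\gamma_w-1)_+\,ds=\sum_{e\ni w}\int_0^{x_e}(\beta_e+x_e-s+\gamma_w-1)_+\,ds.
\]
We have $\beta_e+x_e+\gamma_w-1=D_e-\alpha_e+b_e-1\le D_e-\alpha_e$. So the term for $e$ is at most $\int_{J_e}(D_e-\sigma)_+\,d\sigma$. Substituting this in \eqref{eq:G} and using $D-(D-\sigma)_+=\min(D,\sigma)$ proves the lower bound on $G$.

For the upper bound, consider a proposal from $i$ to $j$ in period $t$. If $i\succeq_ja_{j,t}$, it contributes one to $i$'s score through $P_{ij,t}$. Otherwise $a_{j,t}\succ_ji$, so $j$ is also proposing, and the proposal contributes one to $j$'s ordinal gain. All ordinal points arise in this way. Writing $z_e$ for the women's proposal frequencies, we obtain
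\[
\frac1T\sum_i\sum_tS_{i,t}(a_{i,t})=\ip bx+\ip bz.
\]
For $e=(m,w)$, averaging \eqref{eq:score} over time gives
\[
\bar S_w(m)=(q_w-\beta_e-x_e)+(1-\alpha_e)-\eta(1-v_e)=q_w+g_e.
\]
The maximum in \eqref{eq:regret} for woman $w$ is therefore $H(q_w+\gamma_w)$. Summing \eqref{eq:regret} over all agents yields $nr=G+G'$, where $G'$ is defined from $z$ in the same way as $G$ from $x$, with the sides exchanged. The first part of the proof shows that $G'\ge0$.
\end{proof}

\begin{lemma}[Welfare of the proposal frequencies]\label{lem:welfare}
For every matching $\nu$,
\[
W(x)\ge W(\nu)-\frac{nr+2\kappa(\nu)}\eta-\frac{\eta n}2.
\]
\end{lemma}

\begin{proof}
Let $y$ be the indicator vector of $\nu$, and let $y_i\in\{0,1\}$ indicate that $i$ is matched. Let $B$ be the set of blocking pairs of $\nu$, and $B_i$ the set of those containing $i$. Write $x(B)=\sum_{e\in B}x_e$. Put $c_w=q_w+g_e-\frac12$ if $w$ is matched by $e\in\nu$, and $c_w=0$ otherwise. We claim that
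\begin{equation}\label{eq:two}
H(q_w+\gamma_w)\ge c_w\qquad\text{and}\qquad H(q_w+\gamma_w)\ge c_w+x(B_w)-2.
\end{equation}
The first inequality follows from $H(s)\ge\max(0,s-\frac12)$. For the second, suppose first that $w$ is matched by $e$. Then $g_e\le1-\beta_e$ and $\beta_e\ge x(B_w)$, so
\[
H(q_w+\gamma_w)-c_w\ge\gamma_w-g_e\ge-\eta-1+x(B_w).
\]
If $w$ is unmatched, then $H(q_w+\gamma_w)\ge q_w-\eta-\frac12\ge x(B_w)-2$. This proves \eqref{eq:two}.

Take a set of $\kappa(\nu)$ agents that meets every pair in $B$. Use the second inequality in \eqref{eq:two} for the women in this set and the first for all other women. Each man in the set has $x(B_m)\le1$. Hence
\[
\sum_wH(q_w+\gamma_w)\ge\sum_wc_w+x(B)-2\kappa(\nu).
\]
By \eqref{eq:sym},
\[
\sum_wc_w=\sum_wy_wq_w+\ip by-\ip y{Ax}-\frac{|\nu|}2=\ip by+\ip x{Ay}-\sum_my_m\Bigl(p_m+\frac12\Bigr).
\]
Every pair outside $B$ has $(Ay)_e\ge1$, so $\ip x{Ay}+x(B)\ge\sum_mp_m$. Combining these relations and using $b_e=1-\eta+\eta v_e$, we get
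\begin{align*}
G+2\kappa(\nu)&\ge\ip b{y-x}+\sum_m\Bigl(p_m-y_mp_m-\frac{y_m}2+\frac{p_m^2}2\Bigr)\\
&=\eta\bigl(W(\nu)-W(x)\bigr)+\sum_m\Bigl(\frac{(y_m-p_m)^2}2-\eta(y_m-p_m)\Bigr).
\end{align*}
Each term of the last sum is at least $-\eta^2/2$, and $G\le nr$ by Lemma~\ref{lem:gap}.
\end{proof}

For the window rule, define the following functions of $u$:
\[
f_e=\frac{|J_e\cap(u-\delta,u)|}\delta,\qquad Q_w=\max\Bigl\{1,\ \sum_{e\ni w}f_e\Bigr\}.
\]

\begin{lemma}[Marginals of the lottery]\label{lem:lottery}
For every $e=(m,w)$, we have $\Prob(e\in\mu\mid u)\ge(1-\delta)f_e/Q_w$.
\end{lemma}

\begin{proof}
Each of the $k$ draws of $m$ produces a ticket on $e$ with probability $f_e$. Condition on a given draw doing so. The number $X$ of other tickets sent to $w$ is a sum of independent indicators, with mean and variance at most $kQ_w$. Thus $\E\max(k,1+X)\le kQ_w+1+\sqrt{kQ_w}\le kQ_w(1+2/\sqrt k)$. By Jensen's inequality, $w$ keeps the ticket with probability
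\[
\E\,\frac k{\max(k,1+X)}\ge\frac1{Q_w(1+2/\sqrt k)}\ge\frac{1-\delta/2}{Q_w}.
\]

Now consider one halving step, conditionally on everything before it. If a ticket lies in a piece with more than $2s$ tickets, then the next $s$ tickets in one of the two directions all escaped the random deletion. This has probability at most $2(1-\theta)^s\le\theta$. So each ticket survives the step with probability at least $(1-2\theta)/2$. It survives all steps with probability at least $(1-2\theta\log_2k)/k=(1-\delta/2)/k$. At most one ticket on $e$ remains at the end, so $\Prob(e\in\mu\mid u)$ equals the expected number that remain. This is at least $(1-\delta/2)^2f_e/Q_w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Integrals in $u$ run over $(0,1+\delta)$ unless limits are shown. Since $J_e\subseteq(0,1)$, we have $\int f_e\,du=x_e$. Define the losses
\[
\phi_e=f_e-(1-\delta)f_e/Q_w\ge0,\qquad \Phi_i=\sum_{e\ni i}\int\phi_e\,du,\qquad\Phi=\sum_e\int\phi_e\,du.
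\]
Lemma~\ref{lem:lottery} states that $\Prob(e\in\mu\mid u)\ge f_e-\phi_e$.

\emph{Step 1: the total loss.} We have $\sum_e\phi_e\le\delta\sum_ef_e+\sum_w(Q_w-1)$. Fix a woman $w$, and put $s_e=h_e-\gamma_w$ for $e\ni w$. By \eqref{eq:facts}, $|s_e|\le D_e+\eta$, and the shifted intervals $J_e+s_e$ are disjoint. Their total length inside the window is therefore at most $\delta$, which gives
\[
Q_w-1\le\frac1\delta\sum_{e\ni w}\int_{J_e}\one\bigl\{\sigma\in(u-\delta,u),\ \sigma+s_e\notin(u-\delta,u)\bigr\}\,d\sigma.
\]
For fixed $\sigma$, the indicator equals one on a set of $u$ of measure $\min(\delta,|s_e|)\le\min(\delta,D_e)+\eta$.

Next, $\min(\delta,D_e)\le\min(\sigma,D_e)+(\delta-\sigma)_+$, and the intervals $J_e$ of one man are disjoint. Lemma~\ref{lem:gap} therefore gives
\[
\sum_ex_e\min(\delta,D_e)\le nr+\frac{n\delta^2}2.
\]
Using $\sum_ex_e\le n$, we conclude that
\begin{equation}\label{eq:loss}
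\Phi\le\delta n+\frac1\delta\Bigl(nr+\frac{n\delta^2}2+n\eta\Bigr)=n\Bigl(\frac{3\delta}2+\frac{r+\eta}\delta\Bigr).
\end{equation}

\emph{Step 2: welfare.} Since $0\le v_e\le1$, we have $(1+\delta)\,\E W(\mu)\ge W(x)-\Phi$. Also $W(\mu)\le n/2$, so $\E W(\mu)\ge W(x)-\Phi-\delta n/2$. The welfare bound follows from Lemma~\ref{lem:welfare}, inequality \eqref{eq:loss}, and $\eta/2\le(r+\eta)/\delta$.

\emph{Step 3: blocking pairs.} Fix $e=(m,w)$ and let $u_0=\alpha_e+x_e$. If $e$ blocks $\mu$, then one of the following occurs:
\begin{enumerate}
\item[(i)] $u<u_0$, and $m$ has no partner at least as good as $w$;
\item[(ii)] $u>u_0$, and $w$ has no partner better than $m$.
\end{enumerate}
The density of $u$ is at most one, so each probability is at most the integral of the corresponding conditional probability.

The intervals $J_{e'}$ with $e'\succeq_me$ partition $(0,u_0)$. For $u<u_0$, this gives $\sum_{e'\succeq_me}f_{e'}=\min(u,\delta)/\delta$. Hence (i) has probability at most
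\[
\int_0^{u_0}\Bigl(1-\sum_{e'\succeq_me}(f_{e'}-\phi_{e'})\Bigr)du\le\frac\delta2+\Phi_m.
\]

For (ii), let $\Gamma_w=|\gamma_w|+\eta$, so that $h_{e'}\le\Gamma_w$ for all $e'\ni w$. By \eqref{eq:facts}, the intervals $J_{e'}+h_{e'}$ with $e'\succ_we$ partition $(1-\beta_e,1)=(u_0+h_e,1)$. They therefore cover $(u_0+\Gamma_w,1)$. A point of $J_{e'}+h_{e'}$ above $u_0+\Gamma_w$ is the translate of a point of $J_{e'}$ above $u_0$. Consequently
\[
\sum_{e'\succ_we}\int_{u_0}^{1+\delta}f_{e'}\,du\ge\sum_{e'\succ_we}|J_{e'}\cap(u_0,1)|\ge1-u_0-\Gamma_w.
\]
Hence (ii) has probability at most $(1+\delta-u_0)-(1-u_0-\Gamma_w)+\Phi_w=\delta+\Gamma_w+\Phi_w$.

Take $\varepsilon_m=\delta+\Phi_m$ and $\varepsilon_w=\delta+\Gamma_w+\Phi_w$. By Lemma~\ref{lem:gap} and Cauchy--Schwarz, $\sum_w|\gamma_w|\le n\sqrt{2r}\le n(\delta/2+r/\delta)$. Since $\sum_i\Phi_i=2\Phi$ and $\eta\le\eta/\delta$, inequality \eqref{eq:loss} gives
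\[
\sum_i\varepsilon_i\le n\Bigl(\frac{9\delta}2+\frac{3(r+\eta)}\delta\Bigr)\le5\omega n.
\]
Each agent lies in at most $K$ pairs, which proves the bound on $\E\,\bp(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
By \eqref{eq:facts}, the man points along $e$ when $u\in J_e$, and the woman does so when $u\in J_e+h_e$. Thus
\[
\Prob(e\in\mu)=x_e-\min(x_e,|h_e|),
\]
and exactly one of them points along $e$ with probability at most $2\min(x_e,|h_e|)$.

Call $e$ \emph{open} if each of its members prefers the other to the agent it points at, counting no pointer as $\varnothing$. This requires $\alpha_e+x_e<u<\alpha_e+h_e$, so it has probability at most $(h_e-x_e)_+$. A blocking pair of $\mu$ is either open or contains an agent whose pointer is not returned. These agents, together with one member of each open pair, meet all blocking pairs. Put
\[
\varrho_e=\min(x_e,|h_e|)+(h_e-x_e)_+=|\min(x_e,-h_e)|.
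\]
The expected total number of unreturned pointers and open pairs is at most $2\sum_e\varrho_e$, and so is $\E\,\kappa(\mu)$. Also, $\E W(\mu)\ge W(x)-\sum_e\varrho_e$.

By \eqref{eq:facts}, $-h_e$ differs from $D_e$ by at most $|\gamma_w|+\eta$. Hence $\varrho_e\le\min(x_e,D_e)+|\gamma_w|+\eta$. Since $\int_{J_e}\min(D_e,\sigma)\,d\sigma\ge\frac12\min(x_e,D_e)^2$, Lemma~\ref{lem:gap} gives
\[
\sum_e\min(x_e,D_e)^2+\sum_w\gamma_w^2\le2nr.
\]
We have $|E|\le nK/2$ and $|E|+\sum_w|C(w)|^2\le(K+1)|E|\le nK^2$. By Cauchy--Schwarz,
\[
\sum_e\varrho_e\le\eta|E|+\sqrt{nK^2\cdot2nr}\le nK\Bigl(\frac\eta2+\sqrt{2r}\Bigr)\le\frac\Xi2.
\]
This proves the bound on $\E\,\kappa(\mu)$. The welfare bound follows from Lemma~\ref{lem:welfare} and $\eta n/2\le\Xi/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We use the pointing rule only as a device for the analysis. Let $V$ be the sum of $v_e$ over the men's pointers, so that $\E V=W(x)$ and $V\le n-1$. Let $\mathcal F$ be the event that some pointer is not returned or some pair is open. The preceding proof shows that $\Prob(\mathcal F)\le\Xi$, and that outside $\mathcal F$ the men's pointers form a stable matching. Let $\mathcal D$ be the event that the pointer of some man $m$ differs from $\mu^\star(m)$. Then
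\[
V\le W(\mu^\star)-\Delta\one_{\mathcal D}+n\one_{\mathcal F}.
\]
Taking expectations and applying Lemma~\ref{lem:welfare} with $\nu=\mu^\star$ gives
\[
\Delta\,\Prob(\mathcal D)\le n\Xi+\frac{nr}\eta+\frac{\eta n}2\le\Delta\Theta.
\]
A man's pointer has the same distribution as his target in a uniformly random period. This proves the claim for men. Exchanging the sides proves it for women.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learner}]
(a) Let $\chi_t=\one\{a_t\ne\varnothing\}$ and $\bar\tau=T^{-1}\sum_t\tau_t$. Combine the regret inequalities for the arms $j$ and $\varnothing$ with weights $\tau$ and $1-\tau$:
\[
\tau\bar S_i(j)-\frac1T\sum_tS_{i,t}(a_t)\le\frac{\mathrm{Reg}_i}T+\tau\bar\tau-\frac1T\sum_t\chi_t\tau_t.
\]
Since $\tau\bar\tau-\tau^2/2\le\bar\tau^2/2$, it follows that
\[
R_i\le\frac{\mathrm{Reg}_i}T+\frac{\bar\tau^2+d_i^2}2-\frac1T\sum_t\chi_t\tau_t.
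\]
The last average has expectation $\E\,T^{-1}\sum_t\tau_t^2\ge\E\bar\tau^2$. The variables $\chi_t-\tau_t$ are martingale differences with variance at most $1/4$. Hence $\frac12\E(d_i^2-\bar\tau^2)\le\E|d_i-\bar\tau|\le1/(2\sqrt T)$, which proves (a).

(b) Let $\E_t$ condition on the past and on the other agents' targets in period $t$. Let $\zeta_t(j)$ be the conditional probability that $j$ would reject $i$. Define $L_t(\varnothing)=k_t+1$ and
\[
L_t(j)=F_t(j)+c\,\zeta_t(j)=k_t+1-\bigl(S_{i,t}(j)-\tau_t\bigr).
\]
Then $\mathrm{Reg}_i=\sum_tL_t(a_t)-\min_j\sum_tL_t(j)$, where $j$ ranges over all arms. Note that $c\le\frac32$ and $0\le F_t(j)\le k_t+\frac32$. For nonnegative losses, the standard bound for exponential weights is
\[
\sum_t\ip{\pi_t}{\widehat L_t}-\min_j\sum_t\widehat L_t(j)\le\frac{\ln(K+1)}\lambda+\frac\lambda2\sum_t\sum_j\pi_t(j)\widehat L_t(j)^2.
\]
The definition of $Z_t$ gives
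\[
\E_t\sum_j\pi_t(j)\widehat L_t(j)^2\le2\bigl(k_t+\tfrac32\bigr)^2+2c^2K,
\qquad
\E_t\ip{\pi_t}{L_t-\widehat L_t}\le c\lambda K.
\]
Because $e^{\lambda/(\pi+\lambda)}\le1+\lambda/\pi$, we also have $\E_te^{\lambda Z_t(j)}\le1+\lambda\zeta_t(j)\le e^{\lambda\zeta_t(j)}$. So $\E\exp\bigl(\frac\lambda c\sum_t(\widehat L_t(j)-L_t(j))\bigr)\le1$ for every arm. Summing over the arms and applying Jensen's inequality yields
\[
\E\max_j\sum_t\bigl(\widehat L_t(j)-L_t(j)\bigr)\le\frac{c\ln(K+1)}\lambda.
\]
Together these bounds give
\[
\E\,\mathrm{Reg}_i\le\frac{5\ln(K+1)}{2\lambda}+\lambda\sum_t\E\bigl(k_t+\tfrac32\bigr)^2+\frac{15}4\lambda KT.
\]
At most $n$ proposals are made in a period, and no agent receives more than $K$. The average of $(k_t+\frac32)^2$ over the agents is therefore at most $K+3+\frac94\le\frac{25}4K$. Thus the average of $\E\,\mathrm{Reg}_i$ is at most
\[
\frac{5\ln(K+1)}{2\lambda}+10\lambda KT=10\sqrt{KT\ln(K+1)}.
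\]
Part (a) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
In (a), Proposition~\ref{prop:learner} gives $\E r\le\varepsilon^3$. Hence $\E\omega\le3\varepsilon$ and $\E r/\eta\le\varepsilon$, and Theorem~\ref{thm:window} gives \eqref{eq:main}.

In (b) and (c), we have $\E r\le\eta^2$, so $\E\,\Xi\le4nK\eta$ by Jensen's inequality. Part (b) follows from Theorem~\ref{thm:point}. In (c), $\E\Theta\le9n^2K\eta/\Delta=\varepsilon/n$. By Theorem~\ref{thm:exact}, the fraction of periods in which some agent departs from $\mu^\star$ is at most $n\Theta$. If $\Theta<\frac12$, then every agent's most frequent target is correct. Markov's inequality gives $\Prob(\Theta\ge\frac12)\le2\varepsilon/n\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the lower bound for unique set disjointness \citep{ks,razborov}. Alice and Bob hold strings in $\{0,1\}^N$ that have a common $1$ in at most one coordinate. Deciding whether such a coordinate exists, with error probability at most $1/3$, requires $\Omega(N)$ bits of communication, even with shared randomness.

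\emph{The market.} Let $k=K-1$. Take a complete bipartite \emph{core} with $k$ men and $k$ women. Give each core agent a private \emph{fallback} partner who has no other candidate. Both members of a fallback pair value it at $0.01$. Each core pair carries two bits, one for each member. A member whose bit is $1$ has a utility in $[0.99,1]$, and a member whose bit is $0$ has a utility in $(0,0.01)$. A fixed rule makes the utilities distinct. Call a core pair \emph{good} if both bits are $1$.

In a stable matching, every core agent does at least as well as with its fallback partner. So all its core pairs are good, and they form a maximal matching of the graph of good pairs. On the other hand, any matching with $s$ good pairs has welfare at most
\begin{equation}\label{eq:good}
s+0.505(k-s)+0.02k=0.525k+0.495s.
\end{equation}

\emph{The reduction.} Let $N=k^2-200k$. Alice and Bob append $200k$ coordinates in which both have a $1$. They assign the $k^2$ coordinates to the core pairs by a shared uniform permutation. Alice's bits define the men's utilities and Bob's define the women's. Each simulates the agents of one side, which costs $O(k\log k)$ bits per period. With $O(k\log k)$ further bits, they check whether $\mu$ contains a good pair that comes from an original coordinate. If the inputs are disjoint, it never does.

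Suppose that the inputs intersect. The good pairs are then a uniformly random set of $200k+1$ core pairs. The probability that some $\lceil k/10\rceil$ men and $\lceil k/10\rceil$ women have no good pair between them is at most $4^k\cdot0.99^{200k}\le(4/e^2)^k$. Outside this event, every maximal matching of good pairs has size at least $0.9k$, so $W^\star\ge0.891k$. For each such profile the protocol has $\E W(\mu)\ge0.851k$. By \eqref{eq:good}, $\mu$ then contains at least $0.65k$ good pairs in expectation. For large $k$, the unconditional expectation is thus at least $k/2$.

Given the utility profile and the output, the original intersection is uniformly distributed among the good pairs. It therefore lies in $\mu$ with probability at least $(k/2)/(200k+1)\ge1/402$. A constant number of independent repetitions solves unique disjointness. Hence $(T+1)k\log k=\Omega(k^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:original}]
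For $i\in\{1,2\}$, let $m_i$ value $w_i$ at $1$ and the other woman at $0.3$. Let $w_i$ value $m_i$ at $0.3$ and the other man at $0.4$. Deferred acceptance returns $\{(m_1,w_1),(m_2,w_2)\}$, with welfare $1.3$. The matching $\mu'=\{(m_2,w_1),(m_1,w_2)\}$ is also stable and has welfare $0.7$.

The first period has four activations, all before any pair becomes permanent. The first activation creates one pair. By symmetry we may assume that it is $(m_1,w_1)$ or $(m_2,w_1)$. In the former case, $w_1$ is activated next with probability $1/4$. Her only eligible candidate is $m_2$, who accepts, leaving $(m_2,w_1)$ as the only pair. From that state, $m_1$ is activated next with probability $1/4$. Woman $w_1$ would reject him and $w_2$ would accept him, so he is matched with $w_2$ in either order of proposals. The market thus reaches $\mu'$ with probability at least $1/16$. Since $\mu'$ is stable, no later proposal is accepted.
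\end{proof}

\section{Limitations and Future Directions}\label{app:limits}

\subsection{Limitations}

The results concern a mechanism that differs from that of \citet{fan} in its index, its acceptance standard and its commitment step. They do not explain the particular numbers in those simulations. Like the original index, \eqref{eq:index} is a prescribed learning objective, and we make no claim that following it is incentive compatible. Commitment takes place at a common deadline and, except in Corollary~\ref{cor:time}(c), uses one public random number.

Theorems~\ref{thm:window}--\ref{thm:exact} apply to any sequence of targets, including sequences produced by asynchronous revision or random exposure. The rate in Proposition~\ref{prop:learner} assumes that an agent may approach any of its candidates in each period. The exponent of $1/\varepsilon$ and the polynomial bounds for exact selection are large, and we do not claim that they are optimal. Welfare here is a total over pairs; we do not bound the gender rank gap.

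\subsection{Future Directions}

The proofs of Theorems~\ref{thm:window}--\ref{thm:exact} use the values $v_e$ only through $0\le v_e\le1$. Replacing $U_i$ by another private score in the utility term and in the randomized reply therefore selects for other additive objectives, such as the sum of ranks. It is open whether a market-wide objective such as the gender rank gap can be handled locally. Two further questions are whether pairs can commit at independent times without losing the welfare guarantee, and which assumptions on persona features allow learning in fewer periods than Theorem~\ref{thm:lower} requires in general.

\end{document}
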